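# A SHORT PROOF OF THE DEHARDT–WRIGHT THEOREM FOR MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Consider independent random vectors $X_1,X_2,\dots$ in Euclidean $k$-space $E_k$ with common law $\mu$, and write $\mu_n$ for the empirical measure of the first $n$ of them. This note gives an elementary proof of the criterion for

$$(*)\qquad \sup_{f\in\mathscr M}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|\to0\quad\text{a.s.}$$

when $\mathscr M$ consists of the Borel functions that are monotone in each variable and satisfy $|f|\le M$, for a fixed $M>0$.

Theorem 2 of DeHardt (1971) asserts that $(*)$ holds exactly when the non-atomic part of $\mu$ vanishes on all strictly monotone graphs. This is correct for $k\le2$, and the condition is necessary for every $k$. *For $k\ge3$ the condition as printed is not sufficient*, as an example in Section 2 shows. The criterion valid in all dimensions imposes the same condition on every marginal of $\mu$. It is due to Wright (1981) and is stated in Schumacher, Schwarzenberger and Veselić (2017, Theorem 5.3). Both directions of this criterion are proved below, for every $k$ and every $\mu$, and the valid parts of DeHardt's statement follow at once. Only the proof is offered as new.

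Blum (1955) treated lower sets under an absolutely continuous law, and Steele (1978) studied them through combinatorial entropy and subadditive processes. DeHardt's argument uses a Lévy-type metric, a Helly theorem, a structure theorem for the discontinuities of monotone functions, truncation to rectangles, and a decomposition of $\mu$ over coordinate flats. The decomposition is needed there because the boundary of a lower set can carry all the mass even when $(*)$ holds. Here the boundary is replaced by the set of points whose membership is left undecided by a countable grid passing through the atoms of the coordinates. Under the criterion this set is always null (Lemma 1), and the machinery just listed can be dropped. Beyond basic measure theory, the proof uses only Dini's theorem and the strong law for indicators.

The other steps are familiar. Enclosing a class between finitely many sets or functions goes back to Blum and DeHardt, and DeHardt also uses induction on the dimension. Compactness is used to make null boundaries uniformly small in Billingsley and Topsøe (1967). The necessity argument is the usual one; compare DeHardt (1970). I have not been able to consult Wright's proof, and rely on Schumacher et al. for his statement.

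**1. A sufficient condition on $\mu$ for uniform convergence over lower sets.** Write $x\le y$ if $x_j\le y_j$ for all $j$. A set $D$ is a *lower set* if $x\le y\in D$ implies $x\in D$. An *antichain* is a set containing no two distinct points with $x\le y$.

For nonempty $J\subset\{1,\dots,k\}$, the full set included, let $E_J$ be the space of the coordinates in $J$ and $\mu_J$ the marginal of $\mu$ on it. Let $\mu_J^L$ be what remains of $\mu_J$ when its point masses (atoms) are removed. Throughout this section assume

$$(\mathrm W)\qquad \mu_J^L(B)=0\quad\text{for every nonempty }J\text{ and every Borel antichain }B\subset E_J.$$

Let $C$ be any countable set of reals containing the rationals and the atoms of the $k$ one-dimensional marginals. Put $Q=C^k$, and note that every atom of $\mu$ lies in $Q$. For $T,F\subset Q$, let $G_F(T)$ be the set of $x\in E_k$ such that, for all $q\in F$,

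$$q\le x\ \Rightarrow\ q\in T,\qquad\qquad q\ge x\ \Rightarrow\ q\notin T.\tag{1}$$

This is a Borel set, since its complement is a countable union of closed orthants. Write $G(T)$ for $G_Q(T)$.

LEMMA 1. *Under* (W), *$\mu(G(T))=0$ for every $T\subset Q$.*

PROOF. Taking $q=x$ in (1) shows that $G(T)$ contains no point of $Q$, and hence no atom of $\mu$. If $k=1$, then $G(T)$ has at most one point, because a rational between two of its points would be both in and out of $T$. This settles the case $k=1$.

Let $k>1$ and assume the lemma in dimension $k-1$. Let $\pi_j$ delete the $j$th coordinate. For rational $r$ put

$$T_{jr}=\pi_j\{q\in T:q_j=r\}\subset C^{k-1},\qquad N_{jr}=\pi_j^{-1}G(T_{jr}),$$

where $G(T_{jr})$ is formed in $E_{k-1}$. The marginal $\mu\pi_j^{-1}$ inherits (W), and the same $C$ serves for it. Hence $\mu(N_{jr})=0$.

Suppose that $x\le y$ are distinct points of $G(T)$. Choose $j$ and a rational $r$ with $x_j<r<y_j$. For every $q\in Q$ with $q_j=r$,

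$$\pi_jq\le\pi_jx\ \Rightarrow\ q\le y\ \Rightarrow\ q\in T,\qquad\qquad \pi_jq\ge\pi_jx\ \Rightarrow\ q\ge x\ \Rightarrow\ q\notin T.$$

This says that $x\in N_{jr}$. Removing the countably many null sets $N_{jr}$ from $G(T)$ therefore leaves a Borel antichain. It contains no atom, so it is null by (W). ∎

Let $\Delta_n=\sup_D|\mu_n(D)-\mu(D)|$, the supremum being over all Borel lower sets.

LEMMA 2. *Under* (W), *$\Delta_n\to0$ a.s.*

PROOF. Take finite sets $F_m$ increasing to $Q$, and regard $T$ as a point of the compact space $\{0,1\}^Q$. The function $T\mapsto\mu(G_{F_m}(T))$ depends on finitely many coordinates, so it is continuous. As $m\to\infty$ these functions decrease to $\mu(G(T))=0$, and by Dini's theorem they do so uniformly. Given $\varepsilon>0$, there is thus a finite $F\subset Q$ with $\mu(G_F(T))<\varepsilon$ for all $T$.

For a lower set $D$ put

$$D^-=\bigcup_{q\in F\cap D}\{x:x\le q\},\qquad D^+=E_k\setminus\bigcup_{q\in F\setminus D}\{x:x\ge q\}.$$

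Then $D^-\subset D\subset D^+$, and $D^+\setminus D^-=G_F(D\cap Q)$ has measure less than $\varepsilon$. The sets $D^\pm$ depend only on $F\cap D$, so they range over a finite family $\mathscr A$. Comparing $D$ with $D^+$ and with $D^-$ gives

$$\Delta_n\le\varepsilon+\max_{A\in\mathscr A}|\mu_n(A)-\mu(A)|.\tag{2}$$

By the strong law, $\limsup\Delta_n\le\varepsilon$ a.s. Now take $\varepsilon=1,\tfrac12,\tfrac13,\dots$. ∎

**2. Characterization of $(*)$ for classes of monotone functions.** Here, as above, "a.s." means "on some event of probability one", so the suprema need not be assumed measurable.

THEOREM 1. *Let $\mathscr M$ be the class of Borel functions on $E_k$ that are non-increasing in every variable and satisfy $|f|\le M$, where $M>0$. Then $(*)$ is equivalent to* (W). *If* (W) *fails, the supremum in $(*)$ has a positive lower limit a.s.*

PROOF. For $f\in\mathscr M$ each set $\{f>t\}$ is a lower set, and

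$$\int f\,d\mu_n-\int f\,d\mu=\int_{-M}^{M}\big(\mu_n\{f>t\}-\mu\{f>t\}\big)\,dt.$$

Also $M(2I_D-1)\in\mathscr M$ for each Borel lower set $D$. The supremum in $(*)$ therefore equals $2M\Delta_n$, and sufficiency follows from Lemma 2.

Necessity. If (W) fails, some $E_J$ contains a Borel antichain $B$ with $\mu_J(B)>0$ that includes no atom of $\mu_J$. Let $Y_i$ be the projection of $X_i$ on $E_J$, and put

$$K=B\cap\{Y_1,\dots,Y_n\},\qquad D=\bigcup_{z\in K}\{y\in E_J:y\le z\}.$$

Since $K$ is an antichain, its points are maximal in $D$. Hence $D$ and $D\setminus K$ are both Borel lower sets, as are their inverse images in $E_k$. These inverse images have the same $\mu$-measure, because $\mu_J(K)=0$. Their $\mu_n$-measures differ by $n^{-1}\#\{i\le n:Y_i\in B\}$, which tends to $\mu_J(B)$ a.s. Thus $\liminf\Delta_n\ge\mu_J(B)/2$ a.s. ∎

A *reflection* changes the signs of some of the coordinates, possibly none. A function is *monotone* if some reflection makes it non-increasing in every variable. A Borel set is a *strictly monotone graph* if some reflection makes it an antichain. These are the notions used by DeHardt (1971).

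THEOREM 2 (DeHardt, Wright). *Let $\mathscr M$ be the class of monotone Borel functions on $E_k$ with $|f|\le M$, where $M>0$. Then $(*)$ holds if and only if, for every nonempty $J\subset\{1,\dots,k\}$, the measure $\mu_J^L$ vanishes on all strictly monotone graphs in $E_J$.*

PROOF. The class $\mathscr M$ is the union of the $2^k$ reflected copies of the class in Theorem 1. It satisfies $(*)$ exactly when each copy does, that is, exactly when all $2^k$ reflections of $\mu$ satisfy (W). This is the stated condition. ∎

COROLLARY. *For the class of Theorem 2, $(*)$ implies that the non-atomic part $\mu^L$ of $\mu$ vanishes on all strictly monotone graphs in $E_k$. The converse is true if $k\le2$. If $k=1$, then $(*)$ holds for every $\mu$.*

PROOF. For the first assertion take $J=\{1,\dots,k\}$. For the others, note that a strictly monotone graph on the line has at most one point, so the condition of Theorem 2 is automatic when $J$ has one element. ∎

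EXAMPLE. The converse in the Corollary fails for every $k\ge3$. Let $\xi,\eta$ be independent and uniform on $[0,1]$, and let $\mu$ be the law of $(\xi,-\xi,\eta,0,\dots,0)$. A strictly monotone graph meets each line parallel to the third axis at most once, so it is $\mu$-null by Fubini's theorem. On the other hand, the lower set $D=\bigcup_{i\le n}\{x:x\le X_i\}$ has $\mu_n(D)=1$. It also has $\mu(D)=0$ a.s., since $(u,-u)\le(u',-u')$ forces $u=u'$. Hence $\Delta_n=1$ for all $n$ a.s., and $(*)$ fails.

For $k=3$ this measure charges no plane $x_j=c$, yet it is carried by the plane $x_1+x_2=0$, which is a monotone graph in DeHardt's non-strict sense. This locates the gap in his argument. It takes for granted that such graphs become null once the mass on coordinate flats has been removed.

REMARK. Under (W), the proof of Lemma 2 gives two further facts. First, every lower set lies between Borel sets whose measures are arbitrarily close. Every non-increasing function is therefore measurable for the completion of $\mu$, and the sufficiency in Theorems 1 and 2 holds without the restriction to Borel functions. Second, Hoeffding's (1963) bound $P[|\mu_n(A)-\mu(A)|>\varepsilon]\le2e^{-2n\varepsilon^2}$ and (2) show that $\Delta_n\le2\varepsilon$ outside an event of probability at most $2|\mathscr A|e^{-2n\varepsilon^2}$. Here $\mathscr A$ depends on $\mu$ and $\varepsilon$ but not on $n$. This is an exponential estimate of the kind obtained by Wright.

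## REFERENCES

BILLINGSLEY, P. and TOPSØE, F. (1967). Uniformity in weak convergence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **7** 1–16.

BLUM, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26** 527–529.

DEHARDT, J. (1970). A necessary condition for Glivenko–Cantelli convergence in $E_k$. *Ann. Math. Statist.* **41** 2177–2178.

DEHARDT, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* **42** 2050–2055.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

SCHUMACHER, C., SCHWARZENBERGER, F. and VESELIĆ, I. (2017). A Glivenko–Cantelli theorem for almost additive functions on lattices. *Stochastic Process. Appl.* **127** 179–208. Theorem numbering as in arXiv:1606.07664.

STEELE, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.* **6** 118–127.

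WRIGHT, F. T. (1981). The empirical discrepancy over lower layers and a related law of large numbers. *Ann. Probab.* **9** 323–329.
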